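\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cO}{\mathcal O}
\newcommand{\T}{\top}
\newcommand{\op}{{\rm op}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\eqd}{\overset{d}{=}}
\DeclareMathOperator{\dir}{dir}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\off}{off}
\DeclareMathOperator*{\ave}{ave}

\begin{document}
\title{Vintage factor analysis from directions alone}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In standard software, the varimax rotation is preceded by Kaiser normalization, which rescales every point to unit length. The statistical theory of vintage factor analysis leaves this step out. We study it through a factor model in which each observation is multiplied by an unknown positive number. These numbers are unrestricted and may depend on the factors, so only the directions of the observations can be used.

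We prove a projective version of the Darmois--Skitovich theorem. For six or more independent, centered, non-Gaussian factors obeying a mild regularity condition, the law of the direction determines the loading matrix up to the order and scale of its columns. This is false for two or three factors. Normalized varimax fails to extract this information: for many leptokurtic laws, including sparse binary factors, its error stays bounded away from zero as the sample size and the number of factors grow. We then propose cross-normalization, in which each half of the estimated factors is normalized by the other half. Once the number of factors exceeds a constant, the resulting polynomial-time estimator attains the minimax rate of the model without rescaling, provided that the signal-to-noise ratio is moderate or large.
\end{abstract}

\section{Introduction}

A vintage factor analysis reduces the data by Principal Component Analysis (PCA) and then rotates the components to make them interpretable, usually by varimax \cite{kaiser}. Rohe and Zeng \cite{rohe} showed that the maximizer of the varimax criterion recovers independent leptokurtic factors. Bing, He, Jin and Zhang \cite{bing} gave a deflation algorithm that provably computes such a rotation and estimates the loadings at the minimax rate, up to a logarithm.

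Both results concern the \emph{raw} criterion. Kaiser recommended a different one. Write $\dir(x)=x/\|x\|_2$ with $\dir(0)=0$, and let $U_1,\dots,U_n\in\R^r$ be the points to be rotated, here the standardized principal components. \emph{Normalized} varimax maximizes
\begin{equation}\label{kaiser}
\sum_{k=1}^r\Bigl\{\frac1n\sum_{t=1}^n[Q\dir(U_t)]_k^4-\Bigl(\frac1n\sum_{t=1}^n[Q\dir(U_t)]_k^2\Bigr)^2\Bigr\}
\end{equation}
over orthogonal $Q$. As recalled in \cite{bing}, Kaiser later advised dropping the normalization \cite{rice}. It remains the default in R, SPSS, SAS and MATLAB.

The reason to normalize is that the length of a point is often a nuisance. It may reflect the size of a document, the exposure of an image or the volatility of a trading day. We therefore consider the model
\begin{equation}\label{model}
X_t=\rho_t\,\wt X_t,\qquad \wt X_t=\Lambda Z_t+E_t,\qquad t=1,\dots,n.
\end{equation}
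Here $\Lambda\in\R^{p\times r}$ is the loading matrix, the pairs $(Z_t,E_t)$ are i.i.d., the factor vector $Z_t$ has independent coordinates, and $E_t$ is independent noise. The scales $\rho_t>0$ are \emph{arbitrary}. They need no moments and may be chosen after seeing all the factors. The model of \cite{bing} is the case $\rho_t\equiv1$.

The effective factors $\rho_tZ_t$ need not be independent, uncorrelated or centered, so the usual identification theory does not apply. In this paper, we ask whether the directions determine $\Lambda$, whether \eqref{kaiser} finds it, and how much accuracy is lost by discarding the lengths.

\subsection{Related literature}

{\em Factor rotation.} The guarantees of \cite{rohe,bing}, and the recent study of local maxima in \cite{jin}, treat the raw criterion. A bias of varimax for deterministic sparse loadings is exhibited in \cite{cui}. The bias found below occurs in a model where the raw criterion is consistent.

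\medskip
{\em Independent Component Analysis (ICA).} For $\rho_t\equiv1$, identifiability follows from the Darmois--Skitovich theorem \cite{klr,comon}, and the noiseless minimax rate is given in \cite{auddy}. Shared volatility is a prominent objection to the independence assumption \cite{olea}. Existing responses allow dependent variances \cite{kawanabe}, or require only that certain cross-moments or conditional means vanish \cite{mesters,ribot}. A scale that depends on the factors generally violates these restrictions.

\medskip
{\em Characterization by ratios.} Kotlarski \cite{kotlarski} showed that, under a condition on their transforms, the ratios of three independent positive variables determine their laws up to a common scale. There the coordinate system is known. Letac \cite{letac} showed that a vector of at least three independent coordinates with uniform direction is Gaussian. This fails in dimension two \cite{laha}. We know of no earlier result that recovers an unknown coordinate system from directions for general non-Gaussian factors.

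\subsection{Our contributions}

Our first and main contribution is an identification theorem (Theorem \ref{thm_id}). For $r\ge6$, the law of $\dir(\Lambda Z)$ determines $\Lambda$ up to the usual ambiguities of ICA. It needs no symmetry, no kurtosis condition and no moment beyond the first. A restriction on $r$ is necessary, since three i.i.d.\ Laplace factors are not identifiable.

Our second contribution is to show that normalized varimax is inconsistent under the assumptions of \cite{bing} (Theorem \ref{thm_bias}). This happens without noise or rescaling, for identically distributed factors, and at the global maximizer.

Our third contribution is an estimator that uses only directions (Theorem \ref{thm_rate}). For $r$ above a constant, it has the error bound that \cite{bing} obtained for general Gaussian noise and $\rho_t\equiv1$, without the logarithmic factor. The sample size requirement is the same up to a logarithm.

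Both positive results rest on one observation. If $g$ is homogeneous of degree $-1$ and does not involve $Z_k$, then $Z_kg(Z)$ is a function of the direction, and its mean is zero whenever it exists.

Section \ref{sec_method} describes the estimator, Section \ref{sec_ass} lists the assumptions, and Section \ref{sec_theory} states the results. The proofs are in the appendix.

\subsection{Notations}

We write $[r]=\{1,\dots,r\}$, $x_B$ for a subvector, $x^{\circ3}$ for the entrywise cube and $\ave$ for a sample average. For a matrix $M$, $\off(M)$ is its off-diagonal part and $M^+$ its pseudo-inverse. The matrix $\Lambda^\circ$ is $\Lambda$ with its columns scaled to unit length. The letter $P$ ranges over signed permutation matrices. A quartic form $T(q)$ is identified with its symmetric four-linear form $T(q,q,q,q)$. The constants $c,C$, and those hidden in $\lesssim$ and $\cO(\cdot)$, depend only on the number $K_0$ of Section \ref{sec_ass}, unless stated otherwise.

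\section{Methodology}\label{sec_method}

Let $L=\lceil\frac14\log_2(n/r^2)\rceil$. Take disjoint batches of observations: $I_0$ and $I_0'$ of size $\lfloor n/4\rfloor$, and $I_\ell$ of size $\lfloor2^{\ell-L}n/4\rfloor$ for $\ell\in[L]$.

We begin with spherical PCA \cite{locantore}. Let $D_{(r)}$ and $V_{(r)}$ contain the leading $r$ eigenvalues and eigenvectors of $\wh\Sigma=\ave_{t\in I_0}\dir(X_t)\dir(X_t)^\T$. Set
\[
H=D_{(r)}^{-1/2}V_{(r)}^\T,\qquad U_t=H\dir(X_t)\quad(t\in I_0').
\]

\subsection{Initial rotation}

With $\bar U=\ave_{t\in I_0'}U_t$, define
\begin{equation}\label{That}
\wh T(q)=\ave_{t\in I_0'}\bigl(q^\T(U_t-4\bar U)\bigr)^4-3\|q\|_2^4 .
\end{equation}
We extract one direction at a time by random slicing and power iteration, two standard devices \cite{agj,auddy,bing}. Below, $C_0$ and $C_1$ are tuning constants.
\begin{enumerate}
\item Draw $\lceil2r^{C_1}\log n\rceil$ vectors $g\sim\mathcal N(0,I_r)$. Retain those for which $\|g\|_2^2\le2r$ and the two largest eigenvalues of $\wh T(g,g,\cdot,\cdot)$ differ by at least $C_0$.
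\item For each retained $g$, start from the leading eigenvector and apply $q\mapsto\dir(\wh T(q,q,q,\cdot))$ a total of $\lceil\log_2r\rceil$ times.
\item Scan the resulting vectors. Keep each one whose inner products with all previously kept vectors are below $1/2$ in absolute value.
\end{enumerate}
With high probability exactly $r$ vectors $q_1,\dots,q_r$ are kept; otherwise the output may be arbitrary. Set
\[
W_0=(q_1,\dots,q_r)^\T H,\qquad \wh\kappa_j=\wh T(q_j),\qquad \wh\gamma_j=\ave_{t\in I_0'}(q_j^\T U_t)^3 .
\]

\subsection{Cross-normalized refinement}

Split $[r]$ into two halves whose sizes differ by at most one. For $y\in\R^r$ and $k\in[r]$, let $B$ be the half that does \emph{not} contain $k$. Put $w_k=\sqrt{|B|}/\|y_B\|_2$, with $w_k=0$ if $y_B=0$. Define the matrix $\Psi(y)$ with zero diagonal by
\begin{equation}\label{Psi}
\Psi_{kj}(y)=\frac{w_ky_k}{\wh\kappa_j}\Bigl\{(w_ky_j)^3-3w_ky_j-4\wh\gamma_j\Bigr\},\qquad j\ne k .
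\end{equation}
It depends only on $\dir(y)$. We iterate
\begin{equation}\label{iter}
W_\ell=W_{\ell-1}-\Bigl(\ave_{t\in I_\ell}\Psi(W_{\ell-1}X_t)\Bigr)W_0,\qquad \ell\in[L],
\end{equation}
and output $\wh\Lambda=(W_L^+)^\circ$.

\begin{remark}[Comparison with Kaiser normalization]
With $w_k=1$, \eqref{Psi} is a classical estimating function for ICA \cite{amari}. Two features are new. First, the normalizer of row $k$ excludes $y_k$. Hence \eqref{Psi} has mean zero when $y$ has independent centered coordinates, which is generally false for Kaiser's normalizer. Second, both \eqref{That} and \eqref{Psi} subtract \emph{four} times a mean. For skewed factors, normalizing creates a rank-one error that does not vanish as $r$ grows. The factor four cancels it, because $w^4-4w+3$ has a double root at $w=1$.
\end{remark}

\section{Assumptions}\label{sec_ass}

Identification uses only the following assumption.

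\begin{assumption}\label{ass_id}
The coordinates of $Z$ are independent, non-constant and integrable, with mean zero. At most one is Gaussian. The law of each is a mixture of finitely many atoms and a bounded density, where either part may be absent.
\end{assumption}

The last condition serves only to provide the negative moments in \eqref{negmom}. It admits binary and Bernoulli--Gaussian factors. The zero mean, also assumed in \cite{bing}, is a real restriction here, because one cannot center the data before an unknown rescaling.

For estimation we adopt the conditions of \cite{bing}, and allow unequal kurtoses. Fix $K_0\ge2$.

\begin{assumption}\label{ass_Z}
The coordinates of $Z$ are independent, with mean zero, variance one and sub-Gaussian constant at most $K_0$. Their excess kurtoses satisfy $\kappa_j:=\EE Z_j^4-3\ge1/K_0$. We write $\gamma_j=\EE Z_j^3$.
\end{assumption}

\begin{assumption}\label{ass_L}
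We have $\sigma_1(\Lambda)=1$, $\sigma_r(\Lambda)\ge1/K_0$ and $E\sim\mathcal N(0,\epsilon^2\Sigma_E)$, where $\Sigma_E$ is unknown and $\|\Sigma_E\|_\op=1$.
\end{assumption}

\section{Theoretical guarantees}\label{sec_theory}

\subsection{Identifiability from directions}

\begin{theorem}\label{thm_id}
Let $Z$ satisfy Assumption \ref{ass_id}. Suppose that $r\ge6$, or that $r=5$ and $Z$ is symmetric. Let $Z'\in\R^r$ have independent, non-constant, integrable coordinates with mean zero, and let $\Lambda,\Lambda'\in\R^{p\times r}$ have rank $r$. If
\[
\dir(\Lambda'Z')\eqd\dir(\Lambda Z),
\]
then $\Lambda'=\Lambda PD$ for a signed permutation $P$ and a positive diagonal matrix $D$. Moreover, $\Lambda'Z'\eqd\lambda\Lambda Z$ for a constant $\lambda>0$.

For $r=2$ and $r=3$ the conclusion is false, even when $Z$ has i.i.d.\ Laplace coordinates.
\end{theorem}
\begin{proof}
See Appendix \ref{app_id}.
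\end{proof}

In particular, the conclusion holds whenever $\rho'\Lambda'Z'\eqd\rho\Lambda Z$ for positive random variables $\rho,\rho'$, however they depend on the factors. We do not settle $r=4$, or $r=5$ without symmetry.

\subsection{Inconsistency of normalized varimax}

Take $\rho_t\equiv1$ and $E=0$. Every rotation of the standardized principal components has the form $Q\wh\Sigma_Z^{-1/2}Z_t$, where $\wh\Sigma_Z=\ave_tZ_tZ_t^\T$ and $Q$ is orthogonal. The correct rotations are $Q=P$. For fixed $r$, the criterion \eqref{kaiser} multiplied by $r^2$ converges almost surely, uniformly in $Q$, to
\[
\mathcal V(Q)=\sum_{k=1}^r{\rm Var}\bigl([QS]_k^2\bigr),\qquad S=\sqrt r\,\dir(Z).
\]
Thus every limit point of the sample maximizers maximizes $\mathcal V$.

\begin{theorem}\label{thm_bias}
Let the coordinates of $Z$ be i.i.d.\ and satisfy Assumption \ref{ass_Z}, with skewness $\gamma$ and excess kurtosis $\kappa<2\gamma^2$. Then every maximizer $Q$ of $\mathcal V$ satisfies
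\[
\min_P\|Q-P\|_F^2\ \ge\ 4-\frac{2\kappa}{\gamma^2}-\frac C{\sqrt r},
\]
where $C$ depends only on the law of $Z_1$.
\end{theorem}
\begin{proof}
See Appendix \ref{app_bias}.
\end{proof}

Standardized Bernoulli$(\theta)$ factors with $\theta\le1/5$ have $\kappa>0$ and $\gamma^2=\kappa+2$. For them the lower bound exceeds $2$ for all large $r$, whereas raw varimax is consistent. The proof identifies the cause: $\mathcal V$ increases when the sign of the general factor $r^{-1/2}\sum_jZ_j$ is reversed.

\subsection{Guarantees on estimating the loading matrix}

Let $\omega_n=\sqrt{(r+\epsilon^2p)\log(np)/n}$.

\begin{theorem}\label{thm_rate}
There are constants $r_0,C_0,C_1,C$, depending only on $K_0$, with the following property. Grant model \eqref{model} and Assumptions \ref{ass_Z} and \ref{ass_L}, with
\begin{equation}\label{cond}
r\ge r_0,\qquad r(\omega_n+\epsilon^2)\le1 .
\end{equation}
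Suppose also that either {\rm(i)} each $Z_j$ has a density bounded by $K_0$, or {\rm(ii)} $r\ge C\log n$. Then for every $x\ge1$, with probability at least $1-Cx^{-2}-Cn^{-1/4}$, simultaneously for all $\rho_1,\dots,\rho_n>0$,
\begin{equation}\label{rate}
\min_P\|\wh\Lambda-\Lambda^\circ P\|_F\ \le\ Cx\left(\sqrt{\frac{r^2}n}+\sqrt{\frac{\epsilon^2pr}n}\right)+C\epsilon^2\sqrt r .
\end{equation}
For fixed $K_0$, the running time is polynomial in $n$ and $p$.
\end{theorem}
\begin{proof}
See Appendix \ref{app_rate}.
\end{proof}

The second condition in \eqref{cond} corresponds to that of \cite[Theorem 8]{bing}. The term $\epsilon^2\sqrt r$ also appears in \cite[Theorem 5]{bing}. The requirement $r\ge r_0$ is new, and we have not tried to make $r_0$ small.

\begin{remark}[Optimality]
The first two terms of \eqref{rate} are necessary already for $\rho_t\equiv1$; see \cite[Theorem 2.1]{auddy} and \cite[Theorem 6]{bing}. The standard argument applies within our assumptions. Take $\Sigma_E=I_p$, orthonormal loadings, and factors whose density $f$ is the equal mixture of $\mathcal N(0,\frac12)$ and $\mathcal N(0,\frac32)$. Since $(\log f)''$ is bounded, rotating the factors by $Q$ costs at most $C\|Q-I\|_F^2$ in Kullback--Leibler divergence per observation. Conditioning on $Z$ shows that changing $\Lambda$ to $\Lambda'$ costs at most $\|\Lambda-\Lambda'\|_F^2/(2\epsilon^2)$. These two families have dimensions of order $r^2$ and $pr$, and Fano's inequality on local packings gives the two terms. Hence, when $\epsilon^4\le(r+\epsilon^2p)/n$, discarding all lengths costs at most a constant factor.
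\end{remark}

\appendix

\section{Proof of Theorem \ref{thm_id}: identifiability}\label{app_id}

We use the Darmois--Skitovich theorem \cite{klr}: if two linear forms in independent random variables are independent, then every variable with a nonzero coefficient in both is Gaussian. We also need a block version of Kotlarski's argument \cite{kotlarski}.

\begin{lemma}\label{lem_blocks}
Let $Y,Z\in\R^r$ be integrable, with $\dir(Y)\eqd\dir(Z)$. Partition $[r]$ into at least three blocks $B$. Suppose that the $Z_B$ are independent, the $Y_B$ are independent, and no $Z_B$ is almost surely zero. Then $Y\eqd\lambda Z$ for a constant $\lambda>0$.
\end{lemma}
\begin{proof}
For bounded measurable $h$ and $s\in\R$, put
\[
\mathcal M^Z_B(h,s)=\EE\bigl[h(\dir Z_B)\,\|Z_B\|_2^{is};\ Z_B\ne0\bigr],
\]
and define $\mathcal M_B^Y$ likewise. These numbers determine the law of the block. In $s$, they extend continuously to the strip $-1\le{\rm Im}\,s\le0$ and analytically to its interior. By Schwarz reflection, they are determined by their values on any real interval.

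For distinct blocks $B_1,\dots,B_k$ and $s_1+\dots+s_k=0$, the product of the integrands is a function of the direction. Therefore
\begin{equation}\label{prod}
\prod_b\mathcal M^Y_{B_b}(h_b,s_b)=\prod_b\mathcal M^Z_{B_b}(h_b,s_b).
\end{equation}
Near $s=0$, the ratio $\varphi_B(s)=\mathcal M_B^Y(1,s)/\mathcal M_B^Z(1,s)$ is defined and continuous, with $\varphi_B(0)=1$. The case $k=2$ gives $\varphi_B(s)\varphi_{B'}(-s)=1$. As there are at least three blocks, all $\varphi_B$ equal one function $\varphi$. The case $k=3$ then gives $\varphi(s)\varphi(t)=\varphi(s+t)$. Since $\varphi(-s)=\overline{\varphi(s)}$, we obtain $\varphi(s)=\lambda^{is}$ for some $\lambda>0$.

Now \eqref{prod} with $k=2$ and $h_2=1$ yields $\mathcal M_B^Y(h,s)=\lambda^{is}\mathcal M_B^Z(h,s)$ near zero, and hence for all $s$. So $Y_B\eqd\lambda Z_B$ for each $B$, and independence of the blocks finishes the proof.
\end{proof}

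\begin{proof}[Proof of Theorem \ref{thm_id}]
The support of the common law spans the column space of both $\Lambda$ and $\Lambda'$. Hence $\Lambda'=\Lambda M$ with $M$ invertible, and $Y=MZ'$ satisfies $\dir(Y)\eqd\dir(Z)$.

Fix $l\in[r]$. Let $m$ be the $l$th column of $M$ and $u^\T$ the $l$th row of $M^{-1}$, so that $u^\T m=1$. Steps 1--4 show that $m$ has at most two nonzero entries. Throughout, $0^{-a}$ means $0$.

\medskip\noindent{\bf Step 1: a moment identity.}
For $v\in\R^r$, $j\in[r]$ and $0<a<1$, we have
\begin{equation}\label{negmom}
\EE\bigl[(1+|Z_j|)\,|v^\T Z|^{-a}\bigr]<\infty .
\end{equation}
To see this, condition on the mixture component of every coordinate, which leaves finitely many cases. If some $Z_i$ with $i\ne j$ and $v_i\ne0$ has a bounded density, then the integral of $|v^\T Z|^{-a}$ over $Z_i$ is bounded. Otherwise $v^\T Z=v_jZ_j+\text{const}$, where $Z_j$ is constant or has a bounded density, and \eqref{negmom} is immediate.

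Let $g(x)$ be a function of linear forms $v^\T x$ with $v\perp m$, positively homogeneous of degree $-1$. Then $(u^\T x)g(x)$ depends only on $\dir(x)$. So $(u^\T Z)g(Z)$ has the law of $(u^\T Y)g(Y)=Z_l'\,g(Y)$. Here $g(Y)$ is a function of the other coordinates of $Z'$, and $\EE Z'_l=0$. Thus
\begin{equation}\label{key}
\EE\bigl[(u^\T Z)\,g(Z)\bigr]=0
\end{equation}
whenever the integrand is integrable. Every $g$ used below is a product over disjoint sets of coordinates, so integrability follows from \eqref{negmom}.

\medskip\noindent{\bf Step 2: every pair of coordinates supplies a normalizer.}
For each two-element set $B\subset[r]$, choose a nonzero $v\perp m$ supported in $B$, and let $N_B=v^\T Z$. This variable is not almost surely zero. Define the continuous function
\[
\beta_B(a)=\frac{\EE[(u_B^\T Z_B)|N_B|^{-a}]}{\EE|N_B|^{-a}},\qquad0<a<1 .
\]
We claim that $\beta_B\equiv0$. This is immediate if $Z$ is symmetric.

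Otherwise $r\ge6$, and we can extend $B=B_1$ to disjoint pairs $B_1,B_2,B_3$. Apply \eqref{key} with $g(Z)$ a product of two or three factors $|N_{B_i}|^{-a_i}$, where the $a_i$ sum to one. The coordinates outside the pairs involved are centered and contribute nothing. We obtain
\[
\beta_{B_i}(a)+\beta_{B_j}(1-a)=0\quad(i\ne j),\qquad
\beta_{B_1}(a)+\beta_{B_2}(b)+\beta_{B_3}(1-a-b)=0 .
\]
By the first identity, the three functions equal one function $\beta$ with $\beta(1-a)=-\beta(a)$. The second then says that $\beta(a)+\beta(b)=\beta(a+b)$ for $a,b>0$ with $a+b<1$. So $\beta(a)$ is proportional to $a$. Since $\beta(1/2)=0$, the claim follows.

\medskip\noindent{\bf Step 3: removing the homogeneity.}
Let $v\perp m$ be supported in a three-element set $T$, and choose a pair $B$ disjoint from $T$. Apply \eqref{key} with $g(Z)=|N_B|^{a-1}(v^\T Z)_\pm^{-a}$. By Step 2,
\[
\EE\bigl[(u_T^\T Z_T)(v^\T Z)_\pm^{-a}\bigr]=0,\qquad0<a<1 .
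\]
Consider the finite signed measure $\EE[u_T^\T Z_T;\ v^\T Z\in\cdot\,]$. On each open half-line, its Mellin transform is analytic in a strip and vanishes on a segment. So the measure vanishes on both half-lines. Its total mass is zero, so it has no atom at the origin either. In particular, $\EE[(u_T^\T Z_T)e^{iv^\T Z}]=0$.

Let $\psi_j(t)=\log\EE e^{itZ_j}$, which is $C^1$ near zero, with $\psi_j'(0)=0$. Dividing by $\EE e^{iv^\T Z}$ gives
\begin{equation}\label{pexider}
\sum_ju_j\psi_j'(v_j)=0
\end{equation}
for all small $v\perp m$ with at most three nonzero entries.

\medskip\noindent{\bf Step 4: the support of $m$.}
We solve \eqref{pexider} as in the constant-regression problems of \cite{klr}. No $\psi_j'$ vanishes identically near zero, because $Z_j$ is not constant. Let $J$ be the support of $m$.

For $j\notin J$, taking $v=te_j$ gives $u_j=0$. For $j\in J$, put $f_j(t)=u_j\psi_j'(t/m_j)$. Then $f_j(t)+f_k(-t)=0$ for distinct $j,k\in J$. Some $u_j$ is nonzero, since $u^\T m=1$. Hence $u_k\neq0$ for all $k\in J$, and $u$ also has support $J$.

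If $J$ contained distinct indices $i,j,k$, then $f_i(s)+f_j(t)+f_k(-s-t)=0$ near zero. The three functions would be equal, additive and continuous, hence linear. Then $\psi_i,\psi_j,\psi_k$ would be quadratic near zero, and three factors would be Gaussian. Therefore $|J|\le2$.

\medskip\noindent{\bf Step 5: conclusion.}
Write $J_l$ for the common support of the $l$th column of $M$ and the $l$th row of $M^{-1}$. For $l\ne l'$ we have $(M^{-1}M)_{ll'}=0$, so $J_l$ and $J_{l'}$ cannot share exactly one index. They are thus equal or disjoint. Up to permutations, $M$ is block diagonal with blocks of size at most two.

Since $r\ge5$, there are at least three blocks, and the corresponding subvectors of $Y$ are independent. Lemma \ref{lem_blocks} gives $Y\eqd\lambda Z$. Hence $M^{-1}Z$ has independent coordinates. A $2\times2$ block of $M^{-1}$ has four nonzero entries by Step 4, so the Darmois--Skitovich theorem would make two factors Gaussian. All blocks therefore have size one, and $M=PD$.

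\medskip\noindent{\bf Counterexamples.}
Let $\xi_1,\xi_2$ be uniform on $[-1,1]$, let $\xi_3$ have density $e^{-|x|}/2$, and let $G$ have density $t^2e^{-t}/2$ on $(0,\infty)$, all independent. The vector $\frac12(\xi_1+\xi_2,\xi_1-\xi_2)$ is uniform on the unit $\ell_1$ ball. Its product with $G$ has density
\[
\int_{\|x\|_1}^\infty\frac{t^2e^{-t}}2\cdot\frac1{2t^2}\,dt=\frac14e^{-\|x\|_1}.
\]
Hence
\[
Z=G\cdot\Bigl(\frac{\xi_1+\xi_2}2,\ \frac{\xi_1-\xi_2}2,\ \frac{\xi_3}G\Bigr)
\]
has i.i.d.\ Laplace coordinates. It has the direction of $MZ'$, where $Z'=(\xi_1,\xi_2,\xi_3/G)$ has independent centered coordinates and $M$ is not of the form $PD$. For $r=2$, delete the third coordinate.
\end{proof}

\section{Moments of normalized vectors}\label{app_mom}

From now on Assumption \ref{ass_Z} is in force and $r\ge r_0$. All $L^q$ bounds are for $q$ up to a large absolute constant, which suffices for every use of H\"older's inequality below.

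Let $\zeta=(Z,g)$, with $g$ an independent standard normal vector, and let $Y=\Theta\zeta$. Call the pair $(Y,\tau)$ \emph{regular} if
\[
\|\Theta\|_\op\lesssim1,\qquad\tau\gtrsim r,\qquad\bigl|\EE\|Y\|_2^2-\tau\bigr|\lesssim\sqrt\tau,
\]
and the block of $\Theta$ acting on $Z$ has at least $r/3$ singular values that are $\gtrsim1$. Put
\[
\delta=\|Y\|_2^2/\tau-1,\qquad w=\chi(1+\delta).
\]
We allow two choices of $\chi$. The \emph{exact} weight $\chi(x)=x^{-1/2}$ is allowed when the factors have densities bounded by $K_0$. The \emph{truncated} weight is always allowed. It is a fixed smooth function on $[0,\infty)$ with $0<\chi(x)\le x^{-1/2}$, and with equality for $x\ge1/2$.

\begin{lemma}\label{lem_mom}
Let $(Y,\tau)$ be regular, and let $y=b^\T Y$ for a unit vector $b$.
\begin{enumerate}
\item[(a)] We have $\PP(\delta<-\frac12)\le2e^{-c\tau}$ and $\|\delta\|_{L^q}+\|w-1\|_{L^q}\lesssim r^{-1/2}$. The variables $\chi'(1+\delta)$ and $\chi''(1+\delta)$ are $\cO(1)$ in $L^q$.
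\item[(b)] $\PP(|wy|>x)\le4e^{-cx^2}$ for all $x>0$.
\item[(c)] If $\tau=\EE\|Y\|_2^2$, then for $1\le k\le4$,
\[
\EE(wy)^k=\EE y^k-\frac{k^2}2\,\EE[y\delta]\;\EE y^{k-1}+\cO(1/r).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\Xi=\Theta^\T\Theta$, so that $\|\Xi\|_\op\lesssim1$ and $\|\Xi\|_F^2\lesssim\tau$. The Hanson--Wright inequality \cite{hw} gives both bounds on $\delta$.

We next check that the event $\{\delta<-1/2\}$ contributes only $\cO(e^{-c\tau})$ to the moments of $\chi,\chi',\chi''$ at $1+\delta$. This is clear for the truncated weight. For the exact weight we use \cite[Theorem 1.1]{sb}: every orthogonal projection of $Z$ of rank $d$ has density at most $(CK_0)^d$. Conditioning on $g$, it gives $\PP(\|Y\|_2\le t\sqrt r)\le(Ct)^{r/3}$. So $\sqrt r/\|Y\|_2$ is $\cO(1)$ in $L^q$, and the claim follows from Cauchy--Schwarz.

On the complementary event we use Taylor's formula. It completes (a), and gives
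\begin{equation}\label{taylor}
\|w^k-1+k\delta/2\|_{L^q}\lesssim1/r,\qquad k\le4 .
\end{equation}

For (b), note that $|wy|\le\sqrt\tau$. For $x\le\sqrt\tau$, the probability is at most $\PP(|y|>x/\sqrt2)+2e^{-c\tau}$.

For (c), write $y=\alpha^\T\zeta$ with $\|\alpha\|_2\lesssim1$, and let $\phi_i$ be the cumulant generating function of $\zeta_i$. Exponential tilting preserves independence, so $R(s)=\EE[\delta e^{sy}]/\EE e^{sy}$ satisfies
\[
\tau R(s)=\sum_i\Xi_{ii}\bigl(\phi_i''(s\alpha_i)-1\bigr)+\sum_{i,j}\Xi_{ij}\,\phi_i'(s\alpha_i)\,\phi_j'(s\alpha_j).
\]
The derivatives of orders $2$, $3$ and $4$ of the right side at zero are $\cO(1)$. This uses the boundedness of the cumulants, of $\|\Xi\|_\op$, and of $\sum_i|\alpha_i|^k$ for $k\ge2$. Also $R(0)=0$ and $R'(0)=\EE[y\delta]$. Leibniz's rule now gives
\[
\EE[\delta y^k]=k\,\EE[y\delta]\,\EE y^{k-1}+\cO(1/r).
\]
Combining this with \eqref{taylor} proves (c).
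\end{proof}

We shall also use a consequence of polarization. If a form of degree at most four is bounded by $\eta$ on the unit sphere, then its multilinear norm and its Lipschitz constant on the sphere are $\cO(\eta)$.

\section{Proof of Theorem \ref{thm_bias}: normalized varimax}\label{app_bias}

By enlarging $C$ we may assume $r\ge r_0$. Apply Lemma \ref{lem_mom} to $(Z,r)$ with the truncated weight. The vectors $wZ$ and $S$ have norm at most $\sqrt r$ and agree outside an event of probability $2e^{-cr}$. So part (c) also holds for $S$. Since $\EE[(q^\T Z)\delta]=\gamma\,q^\T\mathbf1/r$, it gives
\[
{\rm Var}\bigl((q^\T S)^2\bigr)=2\|q\|_2^4+\kappa\sum_jq_j^4-\frac{8\gamma^2}r(q^\T\mathbf1)\sum_jq_j^3+R(q),
\]
where $R$ is a quartic form that is $\cO(1/r)$ on the sphere.

Let $Q$ be orthogonal with $\|Q-I\|_F\le2$, and write its rows as $q_k=e_k+d_k$. Then
\[
\sum_k|R(q_k)-R(e_k)|\lesssim r^{-1}\sum_k\|d_k\|_2\lesssim r^{-1/2}.
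\]
Since $Q_{kk}=1-\|d_k\|_2^2/2$, we have $\sum_jQ_{kj}^3=1+\cO(\|d_k\|_2^2)$. Also $|q_k^\T\mathbf1|\le\sqrt r$. With $v=\mathbf1/\sqrt r$, summing over $k$ yields
\begin{equation}\label{Vexp}
\mathcal V(Q)-\mathcal V(I)=-\kappa\Bigl(r-\sum_{k,j}Q_{kj}^4\Bigr)+8\gamma^2(1-v^\T Qv)+\cO(r^{-1/2}).
\end{equation}
The reflection $Q_*=I-2vv^\T$ has $\|Q_*-I\|_F=2$, and the fourth powers of its entries sum to $r-8+\cO(1/r)$. Hence
\[
\mathcal V(Q_*)-\mathcal V(I)=16\gamma^2-8\kappa+\cO(r^{-1/2}).
\]

Now let $Q$ be a maximizer and $d=\min_P\|Q-P\|_F$. Since $\mathcal V(PQ)=\mathcal V(Q)$, we may assume $d=\|Q-I\|_F$. If $d\ge2$, there is nothing to prove. Otherwise \eqref{Vexp} applies. Its first term is nonpositive, and $1-v^\T Qv=\|Qv-v\|_2^2/2\le d^2/2$. So $\mathcal V(Q)\ge\mathcal V(Q_*)$ forces $4\gamma^2d^2\ge16\gamma^2-8\kappa-Cr^{-1/2}$. \qed

\section{Proof of Theorem \ref{thm_rate}: estimation of the loading matrix}\label{app_rate}

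The procedure does not depend on the $\rho_t$, so we take $X_t=\wt X_t$. Let $\tau=\EE\|\wt X\|_2^2\le r+\epsilon^2p$. The pair $(\wt X,\tau)$ is regular. We replace $\dir(X_t)$ by $S_t=\sqrt\tau\dir(\wt X_t)$. This rescales $H$ and the $W_\ell$ by one constant and leaves the output unchanged. Condition \eqref{cond} gives $n\ge r^3$ and $\epsilon^2\le1/r$.

In case (i) we use exact weights. In case (ii) we analyze the procedure with truncated weights, both in $S_t$ and in \eqref{Psi}. On the events constructed below, every normalized pair is regular given the earlier batches. By Lemma \ref{lem_mom}(a), the two procedures then coincide outside an event of probability $4ne^{-cr}\le1/n$.

\subsection{The principal components}

Lemma \ref{lem_mom}(c) gives $\|\EE SS^\T-\Lambda\Lambda^\T\|_\op\lesssim1/r$. Since $\|S\|_2^2\le\tau$, the matrix Bernstein inequality \cite{tropp} gives $\|\wh\Sigma-\EE SS^\T\|_\op\lesssim\omega_n\le1/r$ with probability at least $1-1/n$. On this event $\|H\|_\op\lesssim1$. As $H\wh\Sigma H^\T=I$, there is an orthogonal matrix $A=(a_1,\dots,a_r)$ with
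\begin{equation}\label{HA}
\|H\Lambda-A\|_\op\lesssim1/r .
\end{equation}

Let $\Pi$ be the projection onto the column space of $\Lambda$, let $\Pi^\perp=I-\Pi$, and write $V=V_{(r)}$. We have
\[
\Pi^\perp VD_{(r)}=\Pi^\perp\wh\Sigma\,\Pi V+\Pi^\perp\wh\Sigma\,\Pi^\perp V,\qquad\|\Pi^\perp\wh\Sigma\,\Pi^\perp\|_\op\lesssim1/r .
\]
Hence $\|\Pi^\perp V\|_F\lesssim\|\Pi^\perp\wh\Sigma\,\Pi\|_F$. The last matrix is an average of copies of $w^2\Pi^\perp E\wt X^\T\Pi$.

By Gaussian integration by parts, $\EE[w^2E\wt X^\T]$ equals $\epsilon^2\Sigma_E$ times the expected Jacobian of $x\mapsto\chi^2(\|x\|_2^2/\tau)\,x$ at $\wt X$. That Jacobian has expected operator norm $\cO(1)$, by Lemma \ref{lem_mom}(a). So the mean of $\Pi^\perp\wh\Sigma\,\Pi$ has Frobenius norm $\cO(\epsilon^2\sqrt r)$. Its total variance is at most $Cn^{-1}\EE[w^4\|E\|_2^2\|\Pi\wt X\|_2^2]\lesssim\epsilon^2pr/n$. Outside a further event of probability $x^{-2}$, therefore,
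\begin{equation}\label{subspace}
\|(I-VV^\T)\Lambda\|_F\le\|\Pi^\perp V\|_F\lesssim x\sqrt{\epsilon^2pr/n}+\epsilon^2\sqrt r .
\end{equation}

\subsection{The initial rotation}

Condition on the batch $I_0$. For a unit vector $q$, let $y=q^\T H\wt X$ and $\eta=\EE[y\delta]=\cO(r^{-1/2})$. Then $q^\T U=wy$, and Lemma \ref{lem_mom}(c) gives
\[
\EE[wy]=-\tfrac12\eta+\cO(r^{-1}),\quad
\EE(wy)^3=\EE y^3+\cO(r^{-1/2}),\quad
\EE(wy)^4=\EE y^4-8\eta\,\EE y^3+\cO(r^{-1}).
\]
The terms in $\eta$ cancel in
\[
\EE\bigl(wy-4\EE[wy]\bigr)^4=\EE(wy)^4-16\,\EE[wy]\,\EE(wy)^3+\cO(1/r)=\EE y^4+\cO(1/r).
\]
By \eqref{HA} and $\epsilon^2\le1/r$, this equals $3+\sum_j\kappa_j(a_j^\T q)^4+\cO(1/r)$.

By Lemma \ref{lem_mom}(b), the variables $(q^\T U)^k$ with $k\le4$ have tails bounded by $Ce^{-c\sqrt t}$. For $s\ge1$, an average of $N$ independent copies of such a variable is within $C(\sqrt{s/N}+s^2/N)$ of its mean with probability at least $1-2e^{-s}$ \cite[Theorem 3.1]{kc}. Take $s=C(r+\log n)$ and a net of the sphere of small constant mesh. Since $n\ge r^3$, the first four empirical moments are uniformly within $\cO(1/r)$ of their means. Thus, with probability at least $1-1/n$,
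\begin{equation}\label{tensor}
\sup_{\|q\|_2=1}\Bigl|\wh T(q)-\sum_j\kappa_j(a_j^\T q)^4\Bigr|\lesssim1/r .
\end{equation}

If $\|g\|_2^2\le2r$, then \eqref{tensor} shows that $\wh T(g,g,\cdot,\cdot)$ is within $\cO(1)$ of $\sum_j\kappa_j(a_j^\T g)^2a_ja_j^\T$ in operator norm. By the Weyl and Davis--Kahan inequalities, every retained eigenvector is within $C/C_0$ of some $\pm a_j$.

Conversely, fix $j$ and a large constant $C'$. Consider the event
\[
\max_{i\ne j}(a_i^\T g)^2\le4\log r,\qquad\sum_{i\ne j}(a_i^\T g)^2\le\frac{3r}2,\qquad C'\log r\le(a_j^\T g)^2\le C'\log r+1 .
\]
It has probability at least $r^{-C_1}$ for a suitable $C_1$. On it, $g$ is retained and its eigenvector is near $\pm a_j$. So every $j$ is represented, with probability at least $1-1/n$.

If $q$ is at a small distance $d$ from $\pm a_j$, then by \eqref{tensor} one power iteration leaves a distance of at most $Cd^3+C/r$. For $C_0$ large, the final distance is $\cO(1/r)$. The scan then keeps exactly one vector for each $j$. After relabeling the factors and changing their signs, $\|q_j-a_j\|_2\lesssim1/r$. Consequently,
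\begin{equation}\label{init}
\|W_0\Lambda-I\|_F\lesssim r^{-1/2},\qquad\max_j|\wh\kappa_j-\kappa_j|\lesssim r^{-1},\qquad\max_j|\wh\gamma_j-\gamma_j|\lesssim r^{-1/2}.
\end{equation}

\subsection{The cross-normalized estimating function}

Condition on everything so far. The point of the next lemma is that, without noise, the error is proportional to the off-diagonal part $\Omega$. No bias in $r$ remains.

\begin{lemma}\label{lem_local}
Let $W$ be fixed, with $\|W\|_\op\lesssim1$ and $F:=W\Lambda=I+\Delta$, where $\|\Delta\|_F\le1/4$. Let $\Omega=\off(F)$. Then $\EE\|\Psi(W\wt X)\|_F^2\lesssim r^2$, and
\[
\|\EE\Psi(W\wt X)-\Omega\|_F\lesssim\bigl(\|\Delta\|_F+r^{-1/2}\bigr)\|\Omega\|_F+\epsilon^2\sqrt r .
\]
\end{lemma}
\begin{proof}
Fix a half $B$, and put $w=\chi(\|y_B\|_2^2/|B|)$ and
\[
\Phi(y)=w^4\,y(y^{\circ3})^\T-3w^2\,yy^\T-4w\,y\,\wh\gamma^\T .
\]
Call an entry $(k,j)$ \emph{active} if $k\notin B$ and $j\ne k$. On active entries $\Psi_{kj}=\Phi_{kj}/\wh\kappa_j$, so it suffices to treat these entries for each half.

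For every $Y$ below, the pair $(Y_B,|B|)$ is regular. In particular, each entry of $\Phi$ is $\cO(1)$ in $L^2$, which proves the first claim. Differentiation under the expectation is justified by Lemma \ref{lem_mom}(a). In case (i), the paths used below almost surely avoid the set $\{y_B=0\}$.

\medskip\noindent{\em Removing the noise.}
Let $Y=FZ+sWE$ with $|s|\le1$, and let $b$ be a unit vector. The $s$-derivatives of $b^\T Y$, $Y_j$ and $w$ are $\cO(\epsilon)$ in $L^q$, and the second derivative of $w$ is $\cO(\epsilon^2)$. So the even function $s\mapsto\EE[b^\T\Phi(Y)e_j]$ has second derivative $\cO(\epsilon^2)$. Removing the noise thus changes each column of $\EE\Phi$ by $\cO(\epsilon^2)$, and the whole matrix by $\cO(\epsilon^2\sqrt r)$.

\medskip\noindent{\em Removing the weights.}
Let $D=F-\Omega$. From now on let $Y=F_sZ$, where $F_s=D+s\Omega$ and $0\le s\le1$. Dots denote derivatives in $s$. Put $\mu=\EE Y^{\circ3}$ and $\Gamma=Y^{\circ3}-\mu$. Since $\EE Y=0$,
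\[
\EE\Phi(Y)=\EE[Y(Y^{\circ3})^\T]-3\EE[YY^\T]+R_1-3R_2+R_3+4R_4,
\]
where
\begin{align*}
R_1&=\EE[(w^4-1)Y\Gamma^\T],&R_2&=\EE[(w^2-1)YY^\T],\\
R_3&=\EE[(w^4-4w+3)Y]\,\mu^\T,&R_4&=\EE[(w-1)Y]\,(\mu-\wh\gamma)^\T .
\end{align*}
At $s=0$ and for active $(k,j)$, the variable $Y_k$ is centered and independent of $(w,Y_j)$. So the active entries of every $R_i$ vanish at $s=0$. We show that
\begin{equation}\label{Rdot}
\|\dot R_i\|_F\lesssim r^{-1/2}\|\Omega\|_F,\qquad i=1,\dots,4 .
\end{equation}
We repeatedly use Bessel's inequality, $\|\EE[\xi Z]\|_2\le\|\xi\|_{L^2}$ for a scalar random variable $\xi$.

Let $\Pi_B$ be the coordinate projection onto $B$. Then
\[
\dot w=\frac{2\chi'(1+\delta)}{|B|}\,Z^\T F_s^\T\Pi_B\Omega Z .
\]
The matrix $F_s^\T\Pi_B\Omega$ has Frobenius norm $\cO(\|\Omega\|_F)$. Because $\Omega$ has zero diagonal, its trace equals ${\rm tr}((F_s-I)^\T\Pi_B\Omega)$, which is also $\cO(\|\Omega\|_F)$. The Hanson--Wright inequality gives
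\[
\|\dot w\|_{L^q}\lesssim\|\Omega\|_F/r .
\]
Next, $\|Y_j^3-Z_j^3\|_{L^q}\lesssim\|\Delta_{j\cdot}\|_2$ and $\|\dot\Gamma_j\|_{L^q}+|\dot\mu_j|\lesssim\|\Omega_{j\cdot}\|_2$. With \eqref{init}, this gives
\[
\|\mu\|_2\lesssim\sqrt r,\qquad\|\mu-\wh\gamma\|_2\lesssim1,\qquad\|\dot\mu\|_2\lesssim\|\Omega\|_F .
\]
For unit $b$, it also gives
\begin{equation}\label{Gam}
\|b^\T\Gamma\|_{L^4}\lesssim\Bigl\|\sum_jb_j(Z_j^3-\gamma_j)\Bigr\|_{L^4}+\sum_j|b_j|\,\|\Delta_{j\cdot}\|_2\lesssim1 .
\end{equation}

Now
\[
\dot R_1=\EE[4w^3\dot w\,Y\Gamma^\T]+\Omega\,\EE[(w^4-1)Z\Gamma^\T]+\EE[(w^4-1)Y\dot\Gamma^\T].
\]
Each column of the first term has norm $\cO(\|\Omega\|_F/r)$. The expectation in the second term has operator norm $\cO(r^{-1/2})$, by \eqref{Gam}. The $j$th column of the third term has norm $\cO(r^{-1/2}\|\Omega_{j\cdot}\|_2)$. This proves \eqref{Rdot} for $R_1$. The same argument, with $Y$ in place of $\Gamma$, proves it for $R_2$.

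The variable $w^4-4w+3=(w-1)^2(w^2+2w+3)$ is $\cO(1/r)$ in $L^2$. Its derivative $4(w^3-1)\dot w$ is $\cO(r^{-3/2}\|\Omega\|_F)$. Hence
\[
\|\dot R_3\|_F\lesssim\bigl\{(r^{-3/2}+r^{-1})\sqrt r+r^{-1}\bigr\}\|\Omega\|_F,\qquad
\|\dot R_4\|_F\lesssim(r^{-1}+r^{-1/2})\|\Omega\|_F .
\]
This completes \eqref{Rdot}. Integrating over $s$ gives the same bound for the active part of each $R_i$ at $s=1$.

\medskip\noindent{\em The main term.}
Let $K=\diag(\kappa_1,\dots,\kappa_r)$. At $s=1$, independence of the factors gives
\[
\EE[Y(Y^{\circ3})^\T]-3\EE[YY^\T]=FK(D^3+\Omega^{\circ3})^\T+3FF^\T\diag(FF^\T-I).
\]
We have $\|\off(FF^\T)\|_F\lesssim\|\Omega\|_F$ and $\|\Omega^{\circ3}\|_F\le\|\Omega\|_F^3$. So the off-diagonal part of the right side is within $\cO(\|\Delta\|_F\|\Omega\|_F)$ of $\Omega K$. Dividing the $j$th column by $\wh\kappa_j$ and using \eqref{init} finishes the proof.
\end{proof}

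\subsection{The iteration}

Let $F_\ell=W_\ell\Lambda=I+\Delta_\ell$, $\Omega_\ell=\off(F_\ell)$ and $d_\ell=\|\Omega_\ell\|_F$. Let $\bar\Psi_\ell$ be the average in \eqref{iter}. By \eqref{init}, $\|\Delta_0\|_F\le Cr^{-1/2}\le1/8$.

We have $W_\ell=(I-G_\ell)W_0$, where $G_\ell=\sum_{i\le\ell}\bar\Psi_i$ has zero diagonal. Therefore $\Omega_\ell=\Omega_0-G_\ell-\off(G_\ell\Delta_0)$, which gives
\[
\|G_\ell\|_F\le2(d_\ell+d_0),\qquad\|\Delta_\ell\|_F\lesssim d_\ell+r^{-1/2}.
\]
So Lemma \ref{lem_local} applies to $W_\ell$ whenever $d_\ell\le c_0$, for a small constant $c_0$.

Likewise, $\Omega_\ell=\Omega_{\ell-1}-\bar\Psi_\ell-\off(\bar\Psi_\ell\Delta_0)$ gives $d_\ell\le2\|\Omega_{\ell-1}-\bar\Psi_\ell\|_F+d_{\ell-1}/8$. Let $\nu_\ell$ be the Frobenius distance from $\bar\Psi_\ell$ to its mean given the earlier batches. Choose $c_0$ small and then $r_0$ large. On the event $\{d_{\ell-1}\le c_0\}$, Lemma \ref{lem_local} yields
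\begin{equation}\label{rec}
d_\ell\le\tfrac14d_{\ell-1}+C\epsilon^2\sqrt r+2\nu_\ell,\qquad\EE[\nu_\ell^2\mid\text{earlier batches}]\lesssim2^{L-\ell}r^2/n .
\end{equation}

We apply Chebyshev's inequality at each step to obtain
\[
\nu_\ell\le\min\bigl\{c_0/8,\ x\,2^{L-\ell}r/\sqrt n\bigr\}.
\]
Since $\epsilon^2\sqrt r\le r^{-1/2}$, this keeps $d_\ell\le c_0$, so the argument continues up to $\ell=L$. The total failure probability is at most $C2^Lr^2/n+Cx^{-2}\le Cn^{-1/4}+Cx^{-2}$. Solving \eqref{rec} and using $4^{-L}\le r/\sqrt n$, we get
\[
d_L\lesssim xr/\sqrt n+\epsilon^2\sqrt r .
\]

Finally, $W_L^+F_L=VV^\T\Lambda$, so $\|W_L^+\|_\op\lesssim1$. With the positive diagonal matrix $D_L=F_L-\Omega_L$,
\[
W_L^+D_L-\Lambda=-W_L^+\Omega_L-(I-VV^\T)\Lambda .
\]
By \eqref{subspace} and the bound on $d_L$, the Frobenius norm of this matrix is at most the right side of \eqref{rate}. The columns of $\Lambda$ have length at least $1/K_0$, so normalizing the columns multiplies the error by at most $2K_0$. \qed

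\end{document}
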